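# Stretched-exponential fixation in snowdrift games with voter updating on Chung–Lu networks of diverging mean degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean fixation time $\tau$ of snowdrift games under the voter update rule. Fitness depends on the global density of cooperators, and the selection strength $s>0$ is arbitrary but fixed. The networks are Chung–Lu graphs on $N$ nodes with weight exponent $1<\nu\le2$, normalized so that a slowly diverging number of hubs are linked to every node. For independent random initial types, we prove that $\ln\tau=N^{(2\nu-3)/(2\nu-2)+o(1)}$ when $3/2<\nu<2$, and that $\ln\tau\le N^{o(1)}$ when $\nu\le3/2$. At $\nu=2$ we prove that $\ln\tau=N^{\gamma+o(1)}$, where $\gamma$ solves an explicit eigenvalue problem, varies continuously with $s$, and vanishes as $\sqrt s$. For $\nu<2$ we also show that initially rare cooperators, conditioned to die out by time $N$, first recover almost to their equilibrium density.

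---

When selection favors whichever of two strategies is rare, a finite population remains mixed until a large fluctuation removes one of them [1]. Snowdrift games are the standard example. In a well-mixed population of size $N$, their mean fixation time (MFT) is exponential in $N$ [2]. On a heterogeneous network a few hubs can influence much of the population, and already under neutral or constant selection their effect depends on the update rule [3].

Assaf and Mobilia [4] proposed that scale-free networks turn the exponential law into a stretched exponential, which they called *anomalous fixation*. Their analysis used the link dynamics. Sabsovich, Mobilia and Assaf [5] later found that this rule in fact behaves as on the complete graph, and located the anomaly in the voter rule. There, diffusion theory replaces $N$ by $N\mu_1^2/\mu_2$, where $\mu_m$ is the $m$th moment of the degree distribution. Both works rest on a weak-selection approximation and simulations, and both exclude exponents $\nu\le2$, for which the mean degree diverges.

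For the neutral voter model on heterogeneous networks, consensus times have been studied mathematically [6]. For the contact process on power-law graphs, an early stretched-exponential lower bound was superseded by an exponential one, which also holds with infinite mean degree [7]. To our knowledge, stretched-exponential upper and lower bounds with the same exponent have not been established for the games of [4,5].

Here we prove such bounds, at fixed selection strength, in the range that those works leave out. For voter updating on the Chung–Lu networks (2) below, our main result is

$$
\ln\tau\;\begin{cases}\le N^{o(1)},&1<\nu\le3/2,\\[2pt] =N^{(2\nu-3)/(2\nu-2)+o(1)},&3/2<\nu<2,\\[2pt] =N^{\min\{\gamma_{\mathsf C},\gamma_{\mathsf D}\}+o(1)},&\nu=2,\end{cases}\tag{1}
$$

where $\gamma_{\mathsf C},\gamma_{\mathsf D}\in(0,1)$ depend on the selection strength and the payoffs. The parameter $\nu$ is the exponent of the node weights. As in related models [9], the realized degrees obey Zipf's law up to subpolynomial factors throughout this range. Hence $N\mu_1^2/\mu_2=N^{o(1)}$ in all three cases, and extrapolating the diffusion theory misses both stretched exponentials.

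***The model.*** Fix $1<\nu\le2$ and put $\alpha=1/(\nu-1)$. Let $\ell=\ell(N)\le\ln N$ be an integer that tends to infinity, arbitrarily slowly, and put $n=\ell N$. Distinct nodes $i,j\in\{1,\dots,N\}$ are linked independently with probability

$$p_{ij}=\min\{1,[n/(ij)]^{\alpha}\}.\tag{2}$$

This is a Chung–Lu network [8] with weights proportional to $i^{-\alpha}$. The first $\ell$ nodes are linked to all others, so the network is connected. We write $A_{ij}$ for the adjacency matrix, $k_i$ for the degrees, and $P_{ij}=A_{ij}/k_i$.

Node $i$ holds a cooperator $\mathsf C$ ($\eta_i=1$) or a defector $\mathsf D$ ($\eta_i=0$). Let $S$ be the set of cooperators and $\rho=|S|/N$. For payoffs with $b>d$ and $c>a$, and a fixed $s>0$, the fitnesses of [4,5] are

$$f^C=1+s(b-d)(1-\rho),\qquad f^D=1+s(c-a)\rho .$$

Their ratio $r(\rho)=f^C/f^D$ decreases from $r_+=1+s(b-d)$ to $r_-=1/[1+s(c-a)]$. It equals 1 at $\rho_*=(b-d)/(b-d+c-a)$.

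Under the voter rule, a node copies a random neighbor at a rate proportional to that neighbor's fitness. We let node $i$ flip from $\mathsf D$ to $\mathsf C$ at rate $r(\rho)(P\eta)_i$, and from $\mathsf C$ to $\mathsf D$ at rate $1-(P\eta)_i$. The generator $\mathcal G$ then satisfies

$$r_-(P\eta)_i-\eta_i\;\le\;\mathcal G\eta_i\;\le\;\max\{1,r\}(P\eta)_i-\eta_i.\tag{3}$$

The conventions in [5] multiply all rates by a common factor bounded above and below. This preserves fixation probabilities and changes times by a bounded factor. Up to such a time change, exchanging the two types exchanges $r_+$ and $1/r_-$.

Initially the nodes are cooperators independently with a fixed probability $\rho_0\in(0,1)$. Let $T_{\mathsf C}$ and $T_{\mathsf D}$ be the times at which cooperators and defectors die out. The MFT is $\tau=\mathbb E\min\{T_{\mathsf C},T_{\mathsf D}\}$, and the fixation probability of cooperators is $\phi^C=\mathbb P(T_{\mathsf D}<\infty)$. Both are computed on a given network. "With high probability" (whp) refers to the choice of that network as $N\to\infty$.

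In the proofs, $N$ is large and $c,C$ denote positive constants independent of $N$. The sign $\asymp$ means equality up to such constants. Put $\Lambda=N^{1/\ell}\ln N=N^{o(1)}$, and write $F\lesssim G$ for $F\le\Lambda^CG$.

If $W$ is a sum of independent $[0,1]$-valued variables, Chernoff's bound $\Pr(W\ge w)\le(e\,\mathbb EW/w)^w$ gives, for fixed $\delta>0$,

$$W\le\delta\ell+eN^{3/(\delta\ell)}\,\mathbb EW\quad\text{with probability at least }1-N^{-3}.\tag{4}$$

All links with $ij\le n$ are present, and $\mathbb Ek_j\le(n/j)(1+\ln N)$. Hence, whp,

$$k_j\ge\frac{n}{2j}\quad(j\ge\ell),\qquad k_j\lesssim\frac Nj\quad(\text{all }j).\tag{5}$$

In particular $k_j=N^{1+o(1)}/j$ uniformly in $j$, and $\mu_m=N^{m-1+o(1)}$ for $m\ge1$.

***Barriers and steering.*** Our lower bounds use exponential drift estimates, a standard method [10], applied to sums $X=\sum_ix_i\eta_i$.

**Lemma 1.** Let $|x_i|\le1$ and $\beta_0<\beta_1$. Suppose that $\mathcal Ge^{-X}\le0$ at every state of a set $\mathcal A$ at which $X\le\beta_1$. Start from a state with $X\ge\beta_1$. The probability of reaching $X\le\beta_0$ by time $t$, without leaving $\mathcal A$ earlier, is at most $(1+2r_+Nt)e^{-(\beta_1-\beta_0)}$.

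*Proof.* The total flip rate is at most $r_+N$, so $\mathcal Ge^{-X}\le2r_+Ne^{-\beta_1}$ throughout $\mathcal A$. Stop at time $t$, on reaching $X\le\beta_0$, or on leaving $\mathcal A$, whichever comes first. Dynkin's formula and Markov's inequality give the claim. ∎

If $0\le x_i\le\epsilon\le1$, the inequalities $e^x-1\le(1+x)x$ and $1-e^{-x}\ge(1-x)x$ give

$$e^X\mathcal Ge^{-X}\le(1+\epsilon)X-(1-\epsilon)\,r\sum_{i\notin S}x_i(P\eta)_i.\tag{6}$$

The next lemma localizes the degree-weighted density of [3] to a *reservoir* $U$, in which rare cooperators multiply.

**Lemma 2.** Fix $\rho_1\in(0,\rho_*)$ and $\lambda>1/r(\rho_1)$. There is a constant $\epsilon\in(0,1/2)$ with the following property. Let $\psi\ge0$ have support $U$, with $P\psi\ge\lambda\psi$ and $x_i=k_i\psi_i\le\epsilon$. Then $\mathcal Ge^{-X}\le0$ whenever

$$\rho\le\rho_1\quad\text{and}\quad\sum_{i,j\in S\cap U}A_{ij}\psi_i\le\epsilon X .$$

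*Proof.* By the symmetry of $A$,

$$\sum_{i\notin S}x_i(P\eta)_i\ge\sum_{j\in S\cap U}k_j(P\psi)_j-\sum_{i,j\in S\cap U}A_{ij}\psi_i\ge(\lambda-\epsilon)X.$$

Choose $\epsilon$ with $(1-\epsilon)(\lambda-\epsilon)r(\rho_1)\ge1+\epsilon$ and use (6). ∎

Our upper bounds come from steering the population to fixation. A deterministic schedule declares each node, on successive time intervals, to be *pinned*, *drained* or *free*. A pinned node never flips. A drained node flips from $\mathsf C$ to $\mathsf D$ at rate 1 and never flips back. Let $\mathbb Q$ be the law of the steered process on a finite time interval. Let $J$ count the flips of drained nodes, and let $I$ be the time integral of the original rates of all forbidden flips.

**Lemma 3.** Let $E$ be a set of paths along which free nodes have their original rates, and every drained node has a $\mathsf D$ neighbor when it flips. For a common initial state, $\mathbb P(E)\ge\mathbb E_{\mathbb Q}[\mathbf 1_EN^{-J}e^{-I}]$.

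*Proof.* The density of a path is the product of its jump rates times the exponential of minus the integrated total rate. Each drained flip has original rate at least $1/N$. The original total rate exceeds the steered one by at most the rate of the forbidden flips. ∎

We use two further facts. First, any feasible sequence of $m$ flips is carried out within time $m$ with probability at least $N^{-3m}$. Indeed, each feasible flip has rate at least $r_-/N$, and the total rate is at most $r_+N$. Second, suppose that every mixed state is absorbed within time $N$ with probability at least $p$. Then the Markov property gives

$$\mathbb P(\min\{T_{\mathsf C},T_{\mathsf D}\}>t)\le e^{-p\lfloor t/N\rfloor},\qquad\tau\le N/p.\tag{7}$$

***Network structure for $\nu<2$.*** Put

$$\theta=\min\{\alpha-1,1\},\qquad\gamma_\nu=\frac{1-\theta}2=\max\Big\{0,\frac{2\nu-3}{2\nu-2}\Big\}<\frac12 .$$

Let $z_i(t)$ be the probability that a rate-one random walk from $i$ has not hit node 1 by time $t$. Its mean hitting time is $\xi_i=\int_0^\infty z_i\,dt$.

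**Lemma 4.** For $1<\nu<2$, the following hold whp.

(a) Given $\delta>0$, there is an integer constant $K$ such that the set of hubs $H=\{1,\dots,h\}$, with $h=K\ell$, satisfies $N^{-1}\sum_j\sum_{i\notin H}P_{ji}\le\delta$.

(b) There are an integer $L$ and a number $\zeta$, with $\sqrt n\le L\lesssim\sqrt N$ and $N^{-\theta/2}\le\zeta\lesssim N^{-\theta/2}$, such that $g_j=(j/N+\zeta)\mathbf 1_{j>L}$ satisfies

$$(Pg)_j\le\frac{g_j}{4r_+}\quad(j>L),\qquad(Pg)_j\lesssim j^{-\theta}\quad(j\le L).$$

(c) We have $\xi_i\lesssim1$ for all $i$. There is a time $t_0$, with $\ln^2N\le t_0\lesssim1$, such that $z_i(t_0)\le N^{-2}$ for all $i$.

(d) Given $\lambda\in(0,1)$, there is a constant $B\ge2$ such that $U=\{i:\sqrt n/(2B)<i\le B\sqrt n\}$ is the support of a vector $\psi$ with $P\psi\ge\lambda\psi$. On $U$ we have $\psi_i\asymp1$ and $k_i\asymp\sqrt n$.

*Proof.* For $m\ge1$,

$$\sum_{i>m}p_{ij}\le C\,\frac nj\Big(\frac n{jm}\Big)^{\alpha-1},\tag{8}$$

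where $C$ depends only on $\alpha$. In particular, $\mathbb Ek_j\le Cn/j$.

(a) The nodes $j\le N/\sqrt K$ contribute at most $K^{-1/2}$. By (5), the others contribute at most $W/N$, where

$$W=\sum_{j>N/\sqrt K}\ \sum_{i>h}\frac{2j}{n}A_{ij}.$$

By (8), $\mathbb EW\le CNK^{-(\alpha-1)/2}$. Each link has coefficient at most $4/\ell\le1$, so $\operatorname{Var}W\le\mathbb EW$. Take $K$ large and apply Chebyshev's inequality.

(b) Write $k_j(Pg)_j=W_j+\zeta W'_j$, with $W_j=\sum_{i>L}A_{ij}\,i/N$ and $W'_j=\sum_{i>L}A_{ij}$. Since $p_{ij}\le[n/(ij)]^{1+\theta}$, we have $\mathbb EW_j\lesssim(n/j)j^{-\theta}$. Apply (4) with $\delta=1/(16r_+)$, together with (5) and (8). Whp,

$$\frac{W_j}{k_j}\le\frac{2\delta j}N+\Lambda^{C_0}j^{-\theta}\quad(j\ge\ell),\qquad\frac{W'_j}{k_j}\le2\delta+\Lambda^{C_0}\Big(\frac n{L^2}\Big)^{\alpha-1}\quad(j>L),$$

where $C_0$ does not depend on $L$.

Choose $L=\lceil\Lambda^{C_1}\sqrt n\rceil$, with $C_1$ so large that the last term is at most $\delta$. Choose $\zeta=\Lambda^{C_0}N^{-\theta/2}/\delta$. Then $(Pg)_j\le4\delta g_j$ for $j>L$. For $\ell\le j\le L$, use $W'_j\le k_j$, $j/N\lesssim j^{-\theta}$ and $\zeta\lesssim j^{-\theta}$. For $j<\ell$, use $g\le2$.

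(c) Let $f_1=0$ and $\mathcal E=\sum_{i,j}A_{ij}(f_i-f_j)^2$. Let $F(m)$ be the average of $f_1,\dots,f_m$. If $mm'\le N$, all distinct nodes $i\le m$ and $j\le m'$ are linked. Jensen's inequality therefore gives

$$[F(m)-F(m')]^2\le\frac1m\sum_{i\le m}[f_i-F(m')]^2\le\frac{\mathcal E}{mm'}.\tag{9}$$

For $m\le m''\le\min\{2m,N\}$, compare both $F(m)$ and $F(m'')$ with $F(\lfloor N/m''\rfloor)$. This gives $|F(m)-F(m'')|\le4\sqrt{\mathcal E/N}$. Since $F(1)=0$, it follows that $F^2\le C(\ln N)^2\mathcal E/N$ everywhere.

By (9) with $m'=\lfloor N/m\rfloor$, the same bound holds for $m^{-1}\sum_{i\le m}f_i^2$. Summing over dyadic scales and using (5), we obtain

$$\sum_ik_if_i^2\lesssim N\sum_if_i^2/i\lesssim\mathcal E.$$

Now $\dot z=Pz-z$ off node 1, and $z_1=0$. For $f=z(t)$ this gives $\frac d{dt}\sum_ik_iz_i^2=-\mathcal E$. Hence $z_i(t)\le\min\{1,Ne^{-t/\Lambda^C}\}$, which proves (c).

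(d) Chernoff's bound and (5) give $k_i\asymp\sqrt n$ on $U$, and (5) gives $\sum_Uk_i\ge n\ln B$. The expected number of links leaving $U$ is at most

$$|U|\frac{\sqrt n}{2B}+\sum_{i>\sqrt n/(2B)}\ \sum_{j>B\sqrt n}\Big(\frac n{ij}\Big)^\alpha\le Cn,$$

with $C$ independent of $B$. By Chebyshev's inequality, the actual number is whp at most $(C+1)n$. The Rayleigh quotient of $\mathbf 1_U$ now shows that, for large $B$, the restriction of $P$ to $U$ has Perron eigenvalue in $[\lambda,1]$.

Let $\psi$ be its Perron vector, with $\sum_i\psi_i=\sqrt n$. Then $\psi_i\le\sqrt n/(\lambda k_i)\le C$. A node $i\in U$ with $i\le\sqrt n/B$ is linked to all the rest of $U$. It therefore satisfies $k_i\psi_i\ge\sqrt n-\psi_i$, so $\psi_i\ge c$. There are at least $c\sqrt n$ such nodes, and every other node of $U$ is linked to them all. Thus $\psi$ is bounded below on $U$. ∎

***Fixation properties for $\nu<2$.*** The density $\rho$ follows the hubs $H$, while rare cooperators multiply in the reservoir $U$. If the hubs defect, selection protects the cooperators in $U$. If the hubs cooperate, that protection disappears, but low-degree nodes reseed $U$ at rate about $N^{1-\alpha/2}$. For $\nu>3/2$, this reseeding sets the barrier.

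**Theorem 1.** For $3/2<\nu<2$, whp $N^{\gamma_\nu}\lesssim\ln\tau\lesssim N^{\gamma_\nu}$. For $1<\nu\le3/2$, whp $\ln\tau\lesssim1$.

When $\ell=\lfloor\ln N\rfloor$, the factors hidden in these bounds are polylogarithmic.

**Theorem 2.** Let $1<\nu<2$ and $\rho_0<\rho_1<\rho_*$. Whp,

$$\mathbb P\big(\rho\text{ exceeds }\rho_1\text{ before }T_{\mathsf C}\ \big|\ T_{\mathsf C}\le N\big)\ge1-e^{-c\sqrt N}.$$

*Proof of the lower bound in Theorem 1.* Fix $\rho_1\in(0,\rho_*)$ and $\lambda\in(1/r(\rho_1),1)$. Take $\epsilon$ from Lemma 2 and $U,\psi$ from Lemma 4(d). Rescale $\psi$ so that the largest $x_i=k_i\psi_i$ equals $\epsilon$. Then $X\asymp|S\cap U|$, and

$$\sum_{i,j\in S\cap U}A_{ij}\psi_i\le CX^2/\sqrt n.$$

For a small constant $c_0$, Lemma 2 gives

$$\mathcal Ge^{-X}\le0\quad\text{if }\rho\le\rho_1\text{ and }X\le c_0\sqrt n.\tag{10}$$

After decreasing $c_0$, we also have $X(0)\ge c_0\sqrt n$ except with probability $e^{-c\sqrt n}$. So far we have used only $\nu<2$.

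Now let $\nu>3/2$, so that $\gamma_\nu=1-\alpha/2$. Take $K,H$ from Lemma 4(a) with $\delta=\rho_1/(8r_+)$. Let $Z$ be the set of nodes $j\in(N/(2K),N/K]$ that have a neighbor in $U$.

For $j$ in this interval and $i\in U$, we have $p_{ij}\ge(B\sqrt N)^{-\alpha}$. Also $|U|\ge\sqrt N$. These nodes thus belong to $Z$ independently, each with probability at least $cN^{(1-\alpha)/2}$. Whp,

$$|Z|\ge cN^{\gamma_\nu+1/2},\qquad k_Z:=\max_{j\in Z}k_j\lesssim1.$$

We show that $Z$ contains many cooperators whenever the population does. Let $y=|S\cap Z|/|Z|$. Each node of $Z$ is linked to all of $H$, so (3) gives

$$\mathcal Gy\ge\frac{r_-|S\cap H|}{k_Z}-y,\qquad\mathcal G\rho\le r_+|S\cap H|+\frac{\rho_1}8-\rho.$$

Put $\Gamma=r_+k_Z/r_-\ge2$ and $Y=\Gamma y-\rho$. The hub terms cancel, leaving $\mathcal GY\ge-Y-\rho_1/8$.

The squares of the coefficients of $Y$ sum to at most $2\Gamma^2/|Z|$. Set $\kappa=\rho_1|Z|/(16r_+\Gamma^2)$. The coefficients of $\kappa Y$ have modulus at most 1. Using $e^{-x}-1\le-x+x^2$ for $|x|\le1$, we find

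$$e^{\kappa Y}\mathcal Ge^{-\kappa Y}\le-\kappa\,\mathcal GY+\frac{2r_+\kappa^2\Gamma^2}{|Z|}\le\kappa\Big(Y+\frac{\rho_1}4\Big).$$

Initially $Y\ge0$ except with probability $2e^{-c|Z|}$. By Lemma 1, the process stays in $\mathcal A=\{Y>-\rho_1/2\}$ until time $t$, except with probability

$$2e^{-c|Z|}+(1+2r_+Nt)e^{-\kappa\rho_1/4}.$$

Consider a state of $\mathcal A$ with $\rho>\rho_1$. It has $y\ge\rho_1/(2\Gamma)$, and therefore

$$\sum_ix_i(P\eta)_i=\sum_{i,j}\psi_iA_{ij}\eta_j\ge\frac{c\,y|Z|}{\sqrt n}\gtrsim N^{\gamma_\nu}.$$

The terms with $i\in S$ contribute at most $X$. By (6), $\mathcal Ge^{-X}\le0$ at such a state if $X\le\beta:=N^{\gamma_\nu}\Lambda^{-C}$, with $C$ large enough. The states with $\rho\le\rho_1$ are covered by (10).

Apply Lemma 1 with thresholds $0$ and $\beta$. Since $\kappa$, $|Z|$ and $\sqrt n$ are all much larger than $\beta$,

$$\mathbb P(T_{\mathsf C}\le t)\le C(1+Nt)e^{-\beta}.$$

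By symmetry, a bound of the same form holds for $T_{\mathsf D}$. Taking $t=e^{\beta/2}$, with the smaller of the two values of $\beta$, gives $\tau\ge e^{\beta/2}/2$. ∎

*Proof of the upper bounds in Theorem 1.* By (7), it suffices to show that, from every mixed state,

$$\mathbb P(T_{\mathsf C}\le N)\ge\exp(-\Lambda^CN^{\gamma_\nu}).\tag{11}$$

Take $K,h,H$ from Lemma 4(a) with $\delta=r_-(1-\rho_*)/4$. Take $L,\zeta,g,t_0$ from parts (b) and (c).

*Step 1: the schedule.* At most $2h+1$ flips make $H$ all $\mathsf C$ and $(h,2h]$ all $\mathsf D$. First make nodes 1 and 2 differ. They are linked to every other node, so nodes $3,\dots,2h$ can then be set as required. Finally let nodes 1 and 2 copy node 3. This has probability at least $N^{-3(2h+1)}$, and we restart the clock afterwards.

Let $M_m=\min\{2^mh,L\}$, let $m_*$ be the first index with $M_m=L$, and put $t_*=(m_*+1)t_0\lesssim1$. We steer in three stages, with all unlisted nodes free.

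- **Stage I**, $0\le t<t_0$: pin $H$ and drain $(h,M_1]$.
- **Stage II**, $mt_0\le t<(m+1)t_0$ for $m=1,\dots,m_*$: pin $H$ and drain $(h,M_m]$. Free nodes use $\min\{r,1\}$ in place of $r$.
- **Stage III**, $t_*\le t\le t_*+t_0$: drain $[1,L]$.

Node $h+1$ is always a defector. It is linked to every other node of $[1,L]$, since $(h+1)L\le n$. Lemma 3 thus applies to steered paths on which $\rho\ge\rho_*$ throughout Stage II.

*Step 2: the density stays high.* In Stages I and II, the variable $\eta_j$ of a free node has drift at least $r_-(1-\eta_j)-\sum_{i\notin H}P_{ji}$. The drift of $\rho$ is therefore at least

$$r_-(1-\rho)-\delta-\frac{2L}N\ge r_-\Big(\frac{1+\rho_*}2-\rho\Big).$$

The martingale part of $\rho$ has variance at most $r_+t_*/N=o(1)$. By the inequalities of Doob and Grönwall, with $\mathbb Q$-probability $1-o(1)$,

$$\rho(t)\ge\frac{1+\rho_*}2-e^{-r_-t}-o(1)\quad\text{for all }t\le t_*.$$

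In particular, $\rho>\rho_*$ throughout Stage II on this event.

*Step 3: first moments in Stage II.* Let $u_i(t)=\mathbb Q(\eta_i(t)=1)$ and $v=\mathbf 1_H+4Kg$. By (5), $(P\mathbf 1_H)_j\le2Kj/N$ for $j\ge\ell$. Lemma 4(b) then gives, for some $\Gamma_1\lesssim1$,

$$(Pv)_j\le v_j\quad(j>L),\qquad(Pv)_j\le\Gamma_1j^{-\theta}\quad(j\le L).\tag{12}$$

Since $P\xi=\xi-1$ off node 1, the vector $v^{(m)}=v+\Gamma_1M_m^{-\theta}\xi$ satisfies $Pv^{(m)}\le v^{(m)}$ at all nodes $j>M_m$.

For $mt_0\le t\le t_*$, we have $\dot u\le Pu-u$ at free nodes and $\dot u=-u$ at drained nodes. The function $\bar u(t)=v^{(m)}+z(t-mt_0)$ satisfies $\dot{\bar u}\ge P\bar u-\bar u$ at free nodes and $\dot{\bar u}\ge-\bar u$ at drained nodes. It is at least 1 everywhere at time $mt_0$, and on $H$ at all times. The comparison principle for linear systems with nonnegative off-diagonal coefficients gives $u\le\bar u$. By Lemma 4(c),

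$$u(t)\lesssim v+M_m^{-\theta}\qquad\text{for }(m+1)t_0\le t\le t_*.\tag{13}$$

*Step 4: extinction in Stage III.* At time $t_*$, Eq. (13) with $m=m_*$ gives $u_j\lesssim g_j$ for $j>L$. Also $u_j\le e^{-t_0}\le L^{-\theta}\le\zeta$ for $h<j\le L$. At time $t_*+t$, each node $j>L$ therefore satisfies

$$\dot u_j\le2Kr_+g_je^{-t}+r_+\sum_{i>L}P_{ji}u_i-u_j.$$

By Lemma 4(b), $\Gamma_2g_je^{-t/2}$ is a supersolution whenever $\Gamma_2\ge8Kr_+$. Hence $u_j\lesssim g_je^{-t/2}$ for $j>L$, while $u_j$ decays as $e^{-t}$ for $j\le L$.

It follows that $u\lesssim v+L^{-\theta}$ throughout Stage III. At its end, $\sum_ju_j\lesssim Ne^{-t_0/2}$. Since $t_0\ge\ln^2N$, cooperators are then extinct with $\mathbb Q$-probability $1-o(1)$.

*Step 5: the cost.* Before time $2t_0$, only $2h$ nodes are steered. They contribute nothing to $J$, and their contribution to $I$ is $\lesssim1$.

A drained node flips at most once, and only if it is a cooperator when its draining begins. For $1\le m<m_*$, Eq. (13) shows that the nodes added at time $(m+1)t_0$ contribute $\lesssim M_m^{1-\theta}$ to $\mathbb E_{\mathbb Q}J$. Stage III adds at most $h$.

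During the period starting at $(m+1)t_0$, Eqs. (12) and (13) bound the expected rate of forbidden flips by

$$h+r_+\sum_{j\le M_{m+1}}(Pu)_j\lesssim\sum_{j\le L}j^{-\theta}+M_m^{1-\theta}\lesssim L^{1-\theta}\lesssim N^{\gamma_\nu}.$$

By Step 4, the same bound holds in Stage III. The total duration and the number of periods are $\lesssim1$, so $\mathbb E_{\mathbb Q}[I+J\ln N]\lesssim N^{\gamma_\nu}$.

By Markov's inequality, with $\mathbb Q$-probability at least $1/2$ the conclusions of Steps 2 and 4 hold and $I+J\ln N\le\Lambda^CN^{\gamma_\nu}$. Lemma 3 now gives (11). ∎

*Proof of Theorem 2.* Apply Lemma 1 with $\mathcal A=\{\rho\le\rho_1\}$, using (10) and the bound on $X(0)$ that follows it. The probability that cooperators die out by time $N$ without first exceeding $\rho_1$ is at most $e^{-c\sqrt N}$. The initial state is mixed with probability $1-o(1)$. Divide by the lower bound (11) and use $\gamma_\nu<1/2$. ∎

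***Network structure for $\nu=2$.*** At $\nu=2$, links join nodes over a continuum of scales. The neighbors of node $N^x$ are nodes $N^y$ with $y$ approximately uniform on $[1-x,1]$. If the first $N^\gamma$ nodes are removed, $P$ is approximated by the operator

$$(\mathcal K_\gamma\psi)(x)=\frac1x\int_{\max\{\gamma,1-x\}}^1\psi(y)\,dy,\qquad\gamma\le x\le1.\tag{14}$$

For $0<\gamma<1$, let $\lambda(\gamma)$ be its largest eigenvalue on $L^2([\gamma,1],x\,dx)$.

**Lemma 5.** The eigenvalue $\lambda(\gamma)$ has a continuous, strictly positive eigenfunction. The function $\lambda$ is continuous and strictly decreasing. It equals $\ln(1/\gamma)$ for $\gamma\ge1/2$, and $1-\lambda(\gamma)\sim\gamma^2$ as $\gamma\to0$.

*Proof.* Relative to $x\,dx$, the kernel is $\mathbf 1_{x+y\ge1}/(xy)$. It is bounded, symmetric and nonnegative, so there is a nonnegative top eigenfunction $\psi$. By (14), $\psi$ is continuous. It is positive near 1, and hence positive everywhere.

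Extended by zero, the operators are continuous in $\gamma$ in Hilbert–Schmidt norm, so $\lambda$ is continuous. The variational principle shows that $\lambda$ is nonincreasing. If it took the same value at two points, a nonnegative top eigenfunction would vanish on an interval, which we have excluded. For $\gamma\ge1/2$ the operator has rank one, with eigenfunction $1/x$ and eigenvalue $\ln(1/\gamma)$.

For $\gamma<1/2$, normalize $\psi$ so that $\psi(y)=1/y$ on $[1-\gamma,1]$. Integrating the eigenvalue equation against $x\,dx$ gives

$$(1-\lambda)\int_\gamma^1y\,\psi(y)\,dy=\int_{1-\gamma}^1\frac{y-1+\gamma}y\,dy\sim\frac{\gamma^2}2.$$

It remains to show that $\|\psi-1\|\to0$ in $L^2([\gamma,1],dx)$, since the integral on the left then tends to $1/2$. The constant test function gives $1-\lambda\le\gamma^2/(1-\gamma^2)\le2\gamma^2$. With $x,y\in[\gamma,1]$, it follows that

$$\iint_{x+y\ge1}[\psi(x)-\psi(y)]^2\,dx\,dy\le2(1-\lambda)\int_\gamma^1x\psi^2\,dx\le4\gamma^2\|\psi\|^2.$$

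Restrict the double integral to $y\ge1-\gamma$, where $|\psi(y)-1|\le2\gamma$. This gives $\|\psi-1\|^2\le8\gamma\|\psi\|^2+8\gamma^2$, and the claim follows. ∎

**Lemma 6.** Let $\nu=2$ and fix $\gamma\in(0,1)$. Put $U=\{i\ge N^\gamma\}$ and $\psi_i=\psi(\ln i/\ln N)\mathbf 1_{i\in U}$, with $\psi$ from Lemma 5. Whp, uniformly in $i\in U$,

$$k_i\asymp\frac ni\ln N,\qquad(P\psi)_i=[\lambda(\gamma)+o(1)]\psi_i.$$

Moreover, whp $\sum_{i,j\in V}A_{ij}=o\big(\sum_{i\in V}k_i\big)$, uniformly over sets $V\subset U$ with $\sigma(V):=\sum_{i\in V}1/i\le1$.

*Proof.* Let $i=N^x\in U$, and let $f$ be either 1 or $\psi$ extended by zero. In the following sum, the nodes $j\le n/i$ contribute $O(n/i)$ and the others form a Riemann sum:

$$\sum_{j\ne i}p_{ij}\,f\Big(\frac{\ln j}{\ln N}\Big)=\frac ni\ln N\Big[\int_{1-x}^1f(y)\,dy+o(1)\Big].$$

For both choices of $f$, this is at least $c\ell\ln N$. Chernoff's bound with relative error $\ell^{-1/4}$ and a union bound prove the first assertion.

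For the second we use the matrix Bernstein inequality [12]. Let $R_m$ be independent centered symmetric matrices of order at most $N$, with $\|R_m\|\le w$ and $\|\sum_m\mathbb ER_m^2\|\le w$. The largest eigenvalue of their sum exceeds $t$ with probability at most $N\exp[-t^2/(2w+2wt/3)]$.

Write $\bar k_i=\mathbb Ek_i$. Apply this inequality to the matrix $(A_{ij}-\mathbb EA_{ij})/(\bar k_i\bar k_j)^{1/2}$ on $U$, with one summand per pair of nodes. We may take $w=1/\min_U\bar k_i\le C/(\ell\ln N)$ and $t=\ell^{-1/4}$. Testing with the vector $\bar k^{1/2}\mathbf 1_V$ shows that whp, for all $V\subset U$,

$$\sum_{i,j\in V}A_{ij}\le n\,\sigma(V)^2+\ell^{-1/4}\sum_{i\in V}\bar k_i.$$

Since $\sum_V\bar k_i\asymp\sum_Vk_i\asymp n\,\sigma(V)\ln N$, the claim follows. ∎

***Fixation properties for $\nu=2$.*** By Lemma 5, the equations

$$\lambda(\gamma_{\mathsf C})=\frac1{1+s(b-d)},\qquad\lambda(\gamma_{\mathsf D})=\frac1{1+s(c-a)}$$

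have unique solutions in $(0,1)$. Roughly, $N^{\gamma_{\mathsf C}}$ hubs must be held at defection to stop rare cooperators from multiplying.

**Theorem 3.** For $\nu=2$, whp

$$\ln\tau=N^{\min\{\gamma_{\mathsf C},\gamma_{\mathsf D}\}+o(1)}.$$

If $\rho_*<1/2$, then also $-\ln\phi^C=N^{\gamma_{\mathsf D}+o(1)}$ whp. As $s\to0$, the exponents satisfy $\gamma_{\mathsf C}\sim\sqrt{s(b-d)}$ and $\gamma_{\mathsf D}\sim\sqrt{s(c-a)}$.

*Proof.* First fix $\gamma\in(0,\gamma_{\mathsf C})$. Since $r_+\lambda(\gamma)>1$, we can choose $\lambda<\lambda(\gamma)$ and $\rho_1\in(0,\rho_*)$ with $r(\rho_1)\lambda>1$. Take $U,\psi$ from Lemma 6. Rescale $\psi$ so that the largest $x_i=k_i\psi_i$ is the $\epsilon$ of Lemma 2. Then

$$X\asymp N^\gamma\sigma(S\cap U),\qquad\rho\le N^{\gamma-1}+\sigma(S\cap U).$$

For a small constant $c_0$, the condition $X\le c_0N^\gamma$ therefore implies $\sigma(S\cap U)\le1$ and $\rho<\min\{\rho_1,\rho_0/2\}$. The entries of $\psi$ on $U$ are comparable, so Lemma 6 then gives $\sum_{i,j\in S\cap U}A_{ij}\psi_i=o(X)$.

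By Lemma 2, $\mathcal Ge^{-X}\le0$ whenever $X\le c_0N^\gamma$. Initially $\rho\ge\rho_0/2$, and hence $X>c_0N^\gamma$, except with probability $e^{-cN}$. Lemma 1 yields

$$\mathbb P(T_{\mathsf C}\le t)\le C(1+Nt)e^{-c_0N^\gamma}\qquad(\gamma<\gamma_{\mathsf C}).\tag{15}$$

Next fix $\gamma\in(\gamma_{\mathsf C},1)$, with the corresponding $U,\psi$. From any mixed state, at most $N^\gamma$ flips make all nodes outside $U$ defectors, provided node 1 is treated first. Pin these nodes for time $\ln^2N$, so that $J=0$ and $I\le r_+N^\gamma\ln^2N$.

By (3), the first moments satisfy $\dot u\le r_+Pu-u$ on $U$, with $u=0$ elsewhere. Since $r_+\lambda(\gamma)<1$, Lemma 6 gives $u(t)\le C\psi e^{-ct}$. Cooperators thus die out with $\mathbb Q$-probability $1-o(1)$. By Lemma 3, from every mixed state,

$$\mathbb P(T_{\mathsf C}\le N)\ge e^{-N^\gamma\ln^3N}\qquad(\gamma>\gamma_{\mathsf C}).\tag{16}$$

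Up to a bounded time change, (15) and (16) also hold with $\mathsf D$ in place of $\mathsf C$. Together with (7), they give the formula for $\tau$.

Suppose now that $\rho_*<1/2$, so that $\gamma_{\mathsf C}<\gamma_{\mathsf D}$. The defector version of (16) gives $-\ln\phi^C\le N^{\gamma_{\mathsf D}+o(1)}$.

For the reverse bound, take $\gamma\in(\gamma_{\mathsf C},\gamma_{\mathsf D})$ and $t=\exp(c_0N^\gamma/2)$, with $c_0$ from the defector version of (15). That estimate gives $\mathbb P(T_{\mathsf D}\le t)\le e^{-cN^\gamma}$. Apply (7) and (16) with an exponent in $(\gamma_{\mathsf C},\gamma)$. They show that the population is still mixed at time $t$ with probability at most $e^{-\sqrt t}$. Hence $\phi^C\le2e^{-cN^\gamma}$.

The behavior as $s\to0$ follows from Lemma 5. ∎

***Discussion & conclusion.*** The anomalous fixation proposed in [4] does occur at fixed selection strength, under voter updating on the networks (2). Every stretching exponent in $(0,1)$ is realized at $\nu=2$ by a suitable $s$. Every exponent in $(0,1/2)$ is realized by a suitable $\nu\in(3/2,2)$, for any given snowdrift game and any $s$. The exponent of the MFT tends to $1/2$ as $\nu$ increases to 2. For small $s$ it then jumps down to order $\sqrt s$ at $\nu=2$.

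These examples also limit how far an effective-population-size description can be extended. All the networks considered have $\mu_m=N^{m-1+o(1)}$, so no fixed product of powers of $N$ and the degree moments reproduces (1). For $\nu<2$, Theorem 2 shows further that the route to extinction is not a descent of the density.

The proofs use the global form of the fitness and the assumption $\ell\to\infty$, and they say nothing about $\nu>2$. The subpolynomial factors in (1), and the actual growth of the MFT for $\nu\le3/2$, remain open.
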